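\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\setlist{nosep}

\newcommand{\C}{\mathcal{C}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Reachable Clusters in a Signed Network Formation Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the signed network formation game of Cisneros-Velarde and Bullo, pairs of agents take turns revising their relationship so as to reduce the number of triads with exactly one negative edge. We ask how large a cluster of mutual friends this process can create among $n$ agents who start with at most $\Delta$ friends each. We prove that the answer, maximized over the initial network and the order of play, is $\Theta((n\Delta^2)^{1/3})$ whenever $\Delta_0\le\Delta<n$, where $\Delta_0$ is a large absolute constant. The lower bound is universal: from one initial network, every friendship graph on at most $c(n\Delta^2)^{1/3}$ agents can be formed as a union of components, for an absolute $c>0$. As a consequence, if the initial signs are independently positive with a fixed probability $0<p<2/3$, then with high probability some order of play creates a cluster of $\Omega(n^{1/3})$ agents.
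\end{abstract}

\section{Introduction}

\subsection{Problem description}

A complete signed network records, for each pair in a population, whether the two are friends or enemies. The balance theory of \citet{Heider} predicts that such a network settles into at most two hostile camps. \citet{Davis} dropped the rule that two agents with a common enemy should be friends, and obtained \emph{clustering balance}, in which any number of camps may coexist.

\citet{CVB} gave clustering balance a strategic dynamics. A randomly selected pair compares the number of its common friends with the number of agents who are friends of just one of the two. The pair chooses friendship if the first number is larger and enmity if the second is. These updates are the best responses of a game, and they converge to a Nash equilibrium. The efficient equilibria have at most two clusters, but in the simulations reported there the population broke into more clusters than that.

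This leaves open what the dynamics is able to do when the order of play is favorable. A friendship can arise only between agents who already share most of their friends. It is thus plausible that best responses merely consolidate existing circles, so that a society in which everyone has at most $\Delta$ friends can only form clusters of size bounded in terms of $\Delta$. We study the following question: \emph{how large a cluster can best responses build from $n$ agents with at most $\Delta$ friends each?}

\subsection{Statement of contribution}

We answer the question up to a constant factor for all $\Delta_0\le\Delta<n$, where $\Delta_0$ is an absolute constant. Our first result is that no order of play creates more than $300(n\Delta^2)^{1/3}$ mutual friends (Theorem~\ref{thm:upper}). Our second and main result is that this order of magnitude is attained. In fact, a single initial network can produce every graph on at most $c(n\Delta^2)^{1/3}$ agents and separate it from the rest of the population (Theorem~\ref{thm:main}). So even bounded degrees allow clusters of order $n^{1/3}$. We deduce a lower bound of this order for random initial signs of fixed density $0<p<2/3$ (Corollary~\ref{cor:random}). These results concern outcomes of positive probability, not typical ones, and the constants $\Delta_0$ and $1/c$ are very large.

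The exponent comes from a budget. The initial network has $O(n\Delta^2)$ dissonant triads, their number never increases, and creating a cluster of size $k\gg\Delta$ requires order $k^3$ of them. To match this bound, dissonance spread over the whole population must be concentrated on a few agents. Our construction passes it through a logarithmic number of degree scales. Losing a fixed fraction at each scale would give a smaller exponent, so we design a transfer whose losses are summable.

We now compare with earlier work. The closest is that of \citet{CSZPT}, who study reachability for the constrained triad dynamics of \citet{AKR}, whose local minima were investigated by \citet{MSK}. They show that a state with three nearly equal clusters is reachable from every network in which each agent has at most $n/12-1$ friends. That model keeps the rule that Davis dropped, so common enemies create friendships and sparsity is no obstacle. Our upper bound shows that nothing similar holds here. Lemma~\ref{lem:rigid} below is a variant of their observation that a slightly perturbed cluster repairs itself.

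A second related work is that of \citet{KST}, who study networks whose edges are updated by threshold rules and prove Turing completeness with a rule designed for that purpose. Here the rule is given and strictly decreases a potential, and we measure the resources needed to build a prescribed graph.

Finally, \citet{LFK} give a sharp bound on the number of edge changes needed to reach clustering balance in terms of the number of dissonant triads. Their changes need not be best responses. Our upper bound uses a neighborhood as an approximate cluster, as in the pivot algorithm of \citet{ACN}. In the lower bound, the chain of stages is in the spirit of the slowly converging threshold networks of \citet{HL}, although here energy flows from small scales to large ones. The build-and-erase recursion in Lemma~\ref{lem:star} resembles that of \citet{Bennett}. We know of no earlier bound on the size of reachable clusters in this game.

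\section{Preliminary modeling}

We identify a complete signed network with the graph $G$ of its positive edges. Adjacent agents are \emph{friends}, and $a_{uv}\in\{0,1\}$ indicates adjacency. A \emph{cluster} is a component that is a clique. The \emph{cognitive dissonance} $\C(G)$ is the number of triads with exactly one negative edge, that is, of induced three-vertex paths in $G$.

\begin{definition}[Margins and moves]
Let $\psi(a,b)=3ab-a-b$. The \emph{margin} of a pair $u,v$ is
\[
m(u,v)=\sum_{z\ne u,v}\psi(a_{uz},a_{vz}).
\]
Each common friend contributes $1$, and each friend of exactly one of the two contributes $-1$. A \emph{move} adds a missing edge of positive margin or deletes an edge of negative margin. A network is \emph{reachable} from $G_0$ if a finite sequence of moves leads to it.
\end{definition}

\begin{remark}[Relation to the game]\label{rem:game}
Moves are exactly the nontrivial steps of the influence dynamics of \citet[Section~4]{CVB}, and Nash equilibria are the networks that admit no move. Pairs are selected independently from a fixed distribution of full support. Hence a network is reachable if and only if the dynamics visits it with positive probability, whatever that distribution is.
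\end{remark}

\begin{lemma}\label{lem:basic}
\begin{enumerate}[label=(\roman*)]
\item A move at $u,v$ lowers $\C$ by $|m(u,v)|$.
\item (Deletion rule.) An edge $uv$ whose ends have $P$ common friends can be deleted if $\deg v\ge2P+2$. In particular, it can be deleted if $\deg v\ge2\deg u$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is from \citet{CVB}: a common friend forms an induced path with $u,v$ exactly when $uv$ is absent, and a friend of just one does so exactly when $uv$ is present. For (ii), we have $m(u,v)\le P-(\deg v-1-P)$ and $P\le\deg u-1$.
\end{proof}

\section{Construction and static analysis}

The lower bound uses a network that we call the machine. It is a chain of blocks $X_j$ of geometrically increasing size, along which agents will be carried. Two small blocks $B_j^\pm$ store dissonance at stage $j$, the block $R_j$ holds the agents being carried, and the blocks $D_j,D_j^\pm$ serve to adjust margins.

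Fix $\beta=10^{-4}$, $\ell=10^{13}$, and a rational $\lambda>1$ with $\lambda^\ell\le1.001$. Put $h_j=h_0\lambda^j$, where the parameter $h_0$ is at least a sufficiently large absolute constant. Constants in $O(\cdot)$ are absolute; they may depend on $\beta,\ell,\lambda$ but not on $h_0$ or $j$.

\begin{definition}[The machine]\label{def:machine}
For each $j\ge-4$, \emph{stage} $j$ consists of a block $X_j$ of size $h_j$, blocks $B_j^+,B_j^-,R_j$ of size $\beta h_j$, and blocks $D_j,D_j^+,D_j^-$ whose sizes are chosen in Lemma~\ref{lem:margins}. All sizes are rounded up. The nonzero edge densities are as follows.
\begin{center}
\begin{tabular}{ll}
\hline
Blocks & Density\\
\hline
$X_i$ with $X_j$ and with $B_j^\pm$, for $2\le|i-j|\le4$ & $1$\\
$R_j$ with $X_{j-3},\dots,X_j$ & $1$\\
$D_j$ with $X_j$; $D_j^+$ with $B_j^+$; $D_j^-$ with $B_j^-$ & $1$\\
inside $X_j$, and inside $B_j^+\cup B_j^-$ & $1/3$\\
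$B_j^\pm$ with $X_{j+1}$ & $\gamma=(1-\lambda^{-2})/3$\\
$X_j$ with $X_{j+1}$ & $1/4+t_j$ (variable)\\
$X_j$ with $B_j^\pm$ & $y_j^\pm$ (variable)\\
\hline
\end{tabular}
\end{center}
To realize these densities, number the agents of each block $0,1,2,\dots$. For a fixed density $p/q$ in lowest terms, distinct agents numbered $a,b$ are adjacent if $(a+b)\bmod q<p$. For a variable density $w$ between blocks $X,Y$, they are adjacent if the fractional part of $a/|X|+b/|Y|$ is less than $w$.

Set
\[
L_j=\beta h_j(y_j^++y_j^--1).
\]
We permanently fix $t_{-1}=3/4$, $t_j=0$ for $j<-1$, and $(y_j^+,y_j^-)=(1,0)$ for $j\le0$. The machine is \emph{at rest} if $t_j=L_j=0$ for all $j\ge0$. At rest, the \emph{charge} of stage $j\ge1$ is
\[
Q_j=\beta h_jy_j^-=\beta h_j(1-y_j^+)\in[0,\beta h_j].
\]
\end{definition}

The density $1/3$ is chosen because $\psi(1/3,w)=-1/3$ for every $w$. This makes the margin between two blocks insensitive to the density between them. Define the thresholds
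\[
\theta_j^+=0.7+\lambda^{-j}/100,\qquad \theta_j^-=-0.1-\lambda^{-j}/100.
\]

\begin{lemma}[Margins in the machine]\label{lem:margins}
The remaining sizes can be chosen with $|D_j|/h_j$ within $0.01$ of $1/6$ for $j\ne0$, with $|D_0|/h_0$ within $0.01$ of $5/3$, and with $|D_j^\pm|\le5.2h_j$, so that the following holds for an absolute constant $\eta\ge1$. Up to an error of at most $\eta/2$,
\begin{align}
m(u,v)&=-\lambda^{-2}L_j-L_{j+1}
 &&(u\in X_j,\ v\in X_{j+1},\ j\ge0),\label{eq:port}\\
m(u,v)&=h_{j-1}(\theta_j^\pm-t_{j-1}-t_j)
 &&(u\in X_j,\ v\in B_j^\pm,\ j\ge1),\label{eq:knob}
\end{align}
where \eqref{eq:port} assumes that $t_i=0$ for all $i\ge0$ other than $j$. This remains true if up to three other agents are added, removed, or given arbitrary friendships.
\end{lemma}

\begin{proof}
Let $u\in X$ and $v\in Y$ be one of these pairs, and write $W$ for density. We claim that the agents of any block $U$ contribute
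\begin{equation}\label{eq:term}
|U|\,\psi\bigl(W(X,U),W(Y,U)\bigr)+O(1)
\end{equation}
to $m(u,v)$. This is clear if one of the two densities is $0$ or $1$. The other cases have $U\in\{X_j,X_{j+1},B_j^+,B_j^-\}$, and in each of them one density is fixed and the other is variable. Then one neighborhood in $U$ is periodic with bounded period and the other is a cyclic interval, which gives \eqref{eq:term}. Only $O(1)$ blocks contribute. Rounding and the three exceptional agents add $O(1)$, so it suffices to sum the main terms with unrounded sizes.

Consider $X_j,X_{j+1}$. When $t_{j-1}=t_{j+1}=0$, the values of $\psi$ on $X_{j-4},\dots,X_{j+5}$ are
\[
-1,\ 1,\ 1,\ -\tfrac12,\ -\tfrac13,\ -\tfrac13,\ -\tfrac12,\ 1,\ 1,\ -1,
\]
with sum $1/3$. At most $25$ blocks of types $B$ and $R$ contribute. Since
\[
\psi(w,1)=2w-1,\qquad\psi(w,0)=-w,\qquad\psi(w,\gamma)=-\lambda^{-2}w-\gamma,
\]
the main terms add up to
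\[
\alpha h_j-|D_j|-|D_{j+1}|+2h_{j-1}t_{j-1}+2h_{j+2}t_{j+1}-\lambda^{-2}L_j-L_{j+1},
\]
where $\alpha$ is independent of $j$ and $|\alpha-1/3|<0.003$. Take $|D_j|=\alpha h_j/(1+\lambda)$, and enlarge $D_0$ by $\frac32h_{-1}$ to cancel the term containing $t_{-1}$. This gives \eqref{eq:port}.

Now consider $X_j,B_j^\pm$. The only terms that depend on variables come from $X_{j-1}$ and $X_{j+1}$. Their variable parts are $-h_{j-1}t_{j-1}$ and $-\lambda^{-2}h_{j+1}t_j=-h_{j-1}t_j$. The main terms thus add up to
\[
\alpha'h_j-|D_j^\pm|-h_{j-1}(t_{j-1}+t_j),
\]
where $\alpha'$ is independent of $j$ and within $0.01$ of $6-\frac14-\frac14-\frac13-\frac16=5$. Taking $|D_j^\pm|=\alpha'h_j-h_{j-1}\theta_j^\pm$ for every $j$ gives \eqref{eq:knob}.
\end{proof}

\begin{remark}\label{rem:vary}
As a variable density increases, edges appear one matching at a time, and the edges of a matching do not affect each other's margins. The right side of \eqref{eq:port} does not involve $t_j$, and that of \eqref{eq:knob} does not involve $y_j^\pm$. So moves can raise the variable concerned when the right side exceeds $\eta/2$, and lower it when the right side is below $-\eta/2$.

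We also record that edges join stages at most $4$ apart, that every agent of stage $j$ has at most $13h_j$ friends in the machine, and that stage $j\ge1$ has at most $12h_j$ agents.
\end{remark}

\section{Dynamic analysis}

\subsection{An upper bound on reachable clusters}

A \emph{defect} of a set $A$ of agents is a nonadjacent pair inside $A$, or an edge with exactly one end in $A$.

\begin{lemma}[Approximate clusters are rigid]\label{lem:rigid}
Suppose that $A$ has $a\ge10$ members and $b\le a^2/400$ defects. There is a set $B$ of at most $20b/a$ agents such that no sequence of moves creates a defect of $A$ with both ends outside $B$.
\end{lemma}

\begin{proof}
Let $B$ consist of the agents in more than $a/10$ defects, so that $|B|\le20b/a\le a/20$. Until a forbidden defect is first created, each agent outside $B$ is in at most $\delta=3a/20$ defects. If $u,v\in A\setminus B$, then $m(u,v)\ge(a-2-2\delta)-2\delta>0$, so $uv$ cannot be deleted. If $u\in A\setminus B$ and $v\notin A\cup B$, then $m(u,v)\le2\delta-(a-1-2\delta)<0$, so $uv$ cannot be added.
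\end{proof}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $G_0$ have $n$ agents and maximum degree at most $\Delta$, where $1\le\Delta<n$. Every clique in a network reachable from $G_0$ has size at most
\[
\max\{20\Delta,\ 300\,\C(G_0)^{1/3}\}\le300(n\Delta^2)^{1/3}.
\]
\end{theorem}

\begin{proof}
The displayed inequality follows from $\C(G_0)\le n\binom\Delta2$. If $\C(G_0)=0$, there are no moves and the claim is clear. Otherwise, suppose that a set $K$ becomes a clique and that its size $k$ exceeds the maximum. Then $k>300$.

Initially $K$ spans at most $k\Delta/2<k^2/20$ edges. Consider the first time at which it spans at least $k^2/20$. At that time at least $k/20$ members of $K$ have at least $k/20$ friends in $K$. By Lemma~\ref{lem:basic}(i), one of them, $v$, lies in only
\[
b\le\frac{3\,\C(G_0)}{k/20}<\frac{k^2}{450000}
\]
induced three-vertex paths. These paths correspond bijectively to the defects of the set $A$ consisting of $v$ and its friends.

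We have $|A\cap K|\ge k/20$. Also $|A\cap K|\le k/2$, since otherwise $K$ would span at least $k^2/8-k/4-b>k^2/20+1$ edges. Lemma~\ref{lem:rigid} applies to $A$ and gives a set $B$ with $|B|\le400b/k<k/1000$. When $K$ is a clique, the number of defects of $A$ that avoid $B$ is at least
\[
\Bigl(\frac k{20}-\frac k{1000}\Bigr)\Bigl(\frac k2-\frac k{1000}\Bigr)>b.
\]
Some such defect was therefore created, contrary to the lemma.
\end{proof}

\subsection{Supplying and transporting agents}

Most agents of our initial network lie in a long strip of small degree. The machine advances along this strip and takes agents from it.

\begin{lemma}[Fuel line]\label{lem:fuel}
Let $d,f$ be positive integers and $Z$ a set of at most $d$ agents. One can attach to $Z$ a \emph{fuel line} of $O(d+f)$ new agents, each of degree $O(d)$, from which an agent can be \emph{drawn} $f$ times. A draw is a sequence of moves that changes no pair outside the line and ends with one agent leaving the line, its set of friends being exactly $Z$. A draw is possible whenever each member of $Z$ has at most $d$ friends outside the line. Between draws, each member of $Z$ has $1000d$ friends in the line.
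\end{lemma}

\begin{proof}
Put $s=1000d$, $r=100d$ and $K=\lceil f/d\rceil+2$. Take agents $1,\dots,Ks$, divided into $K$ consecutive segments of length $s$. For each segment add $10d$ \emph{spare} agents adjacent to exactly that segment. At most $d$ spares will be drawn from each segment.

In state $i$, two numbered agents are adjacent if their difference lies in $(r,s]$, or if it lies in $[1,r]$ and both are at most $i$. The friends in the line of each $z\in Z$ are $i-s+1,\dots,i$. Start in state $2s$. For $2s\le i<(K-1)s$, we pass to state $i+1$ as follows.
\begin{enumerate}
\item Join $i+1$ to $i+1-r,\dots,i$. Each such pair has at least $2s-4r$ common friends, and both degrees are at most $2s+11d$. Its margin is at least $3(2s-4r)-2(2s+11d)>0$.
\item Join each $z\in Z$ to $i+1$. They have at least $s$ common friends, $\deg z\le s+d$, and $\deg(i+1)\le2s-r+11d$. The margin is at least $r-12d>0$.
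\item Separate each $z\in Z$ from $i+1-s$. The latter has degree at least $2s+9d\ge2(s+d+1)$, so the deletion rule applies.
\end{enumerate}
In state $ks$, where $2\le k\le K-1$, a spare $v$ of segment $k$ can join every member of $Z$ with margin at least $s-2d$. It then leaves the members of its segment in increasing order, by the deletion rule. Indeed, the first $s-r$ of them have degree at least $2s+9d\ge2\deg v$. After that $\deg v\le r+d$, while the others have degree at least $2s-2r$. In total $(K-2)d\ge f$ draws are available.
\end{proof}

From now on $d=\lceil13h_0\rceil$, and $Z$ consists of $X_{-4},\dots,X_{-1}$ and all but $\lceil\beta h_0\rceil$ members of $D_0$. The degree condition of Lemma~\ref{lem:fuel} will hold throughout. We choose $f$ at the end, once all draws have been counted.

\begin{definition}[Levels and riders]
Let $J\ge\ell+10$. A network is at \emph{level} $J$ if it consists of stages $-4,\dots,J+4$ of the machine at rest, a fuel line attached to $Z$, and possibly extra agents and edges. No extra edge may touch the fuel line or a block $X_j,B_j^\pm,D_j,D_j^\pm$ with $j\le J$.

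For $0\le j\le J$, the members of $R_j$ are the \emph{riders} at \emph{position} $j$. The \emph{window} of such a rider is $X_{j-3}\cup\dots\cup X_j$, and its other friends form its \emph{cargo}. It is \emph{light} if its cargo has size at most $h_j/100$.
\end{definition}

A margin depends only on the edges at the two agents concerned. So at level $J$, Lemma~\ref{lem:margins} applies to pairs in stages up to $J$, whatever the cargoes are.

A drawn agent can join every $x\in X_0$. The two share the set $Z$, of size at least $5.6h_0$. Their other friends lie in $X_0,\dots,X_4$, in $D_0\setminus Z$, or in adjacent blocks of types $B$ and $R$, and number at most $5.1h_0$; we will always have $|D_0\setminus Z|\le2\beta h_0$. The drawn agent can then leave any members of $Z$, by the deletion rule. It can thus become either a new member of $D_0$ or a rider at position $0$.

\begin{lemma}[Transfer of charge]\label{lem:stroke}
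At level $J$, let $0\le j<J$ and $0\le q\le\beta h_{j+1}/4$. Assume that $Q_{j+1}+q\le\beta h_{j+1}$, and that $Q_j\ge\lambda^2q+3\eta$ if $j\ge1$. There is a sequence of moves, called a \emph{stroke of size $q$ at $j$}, which
\begin{enumerate}[label=(\roman*)]
\item passes through a state with $t_j\ge0.7$ and $t_i=0$ for all other $i\ge0$, and ends at rest;
\item raises $Q_{j+1}$ by $q$;
\item lowers $Q_j$ by $\lambda^2q+3\eta$ if $j\ge1$, and uses at most $2(\lambda^2q+3\eta)$ draws if $j=0$.
\end{enumerate}
The stroke remains possible when up to two riders are out of place.
\end{lemma}

\begin{proof}
Let $\tau^\pm=(\theta_j^\pm+\theta_{j+1}^\pm)/2$. The distance from $\tau^\pm$ to either of the two thresholds, multiplied by $h_{j-1}$, is $h_0(\lambda-1)/(200\lambda^2)$. This exceeds $\eta$ because $h_0$ is large.

First let $j\ge1$. By \eqref{eq:knob} and Remark~\ref{rem:vary}, whenever $\tau^-\le t_j\le\tau^+$ we can raise $L_j$ by raising $y_j^+$, and lower $L_j$ by lowering $y_j^-$. A total of $Q_j$ is available in each direction. Also, $y_{j+1}^+$ can be lowered when $t_j=\tau^+$, and $y_{j+1}^-$ can be raised when $t_j=\tau^-$. Proceed as follows.
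\begin{enumerate}
\item Lower $L_j$ to $-\eta$. Raise $t_j$ to $\tau^+$.
\item Lower $y_{j+1}^+$ until $L_{j+1}=-q$. Raise $L_j$ to $\lambda^2q+\eta$. Lower $t_j$ to $\tau^-$.
\item Raise $y_{j+1}^-$ until $L_{j+1}=0$. Lower $L_j$ to $-\eta$. Raise $t_j$ to $0$. Raise $L_j$ to $0$.
\end{enumerate}
During the three changes of $t_j$, the right side of \eqref{eq:port} equals $\lambda^{-2}\eta$, $-\lambda^{-2}\eta$ and $\lambda^{-2}\eta$, so they are legal. The total rise and the total fall of $L_j$ both equal $\lambda^2q+3\eta$. The claims follow.

For $j=0$, each additional member of $D_0$ lowers the margin between $X_0$ and $X_1$ by one and affects no other margin in Lemma~\ref{lem:margins}. We imitate a value of $L_0$ by changing $|D_0|$ from its original value by $\lambda^{-2}L_0$, rounded. The rounding is covered by the third exceptional agent in that lemma. Members are added by draws, at most $\lambda^2q+3\eta+2$ in all. A member of $D_0\setminus Z$ is removed by isolating it, which the deletion rule allows.
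\end{proof}

\begin{lemma}[Transport]\label{lem:transport}
At level $J$, the following operations on positions in $[J-\ell,J]$ can be performed without changing any cargo:
\begin{enumerate}[label=(\alph*)]
\item exchanging the positions of two light riders;
\item replacing a rider that has left its window by a drawn agent with empty cargo.
\end{enumerate}
Suppose that every stage starts with zero charge and that $O(h_J)$ operations are performed at each level $J\le J^*$. Then $O(h_0\lambda^{3J^*})$ draws suffice in total.
\end{lemma}

\begin{proof}
\emph{Moving one rider.} To move a rider $v$ from $j$ to $j+1\le J$, perform a stroke of size zero at $j$ and pause in the state of Lemma~\ref{lem:stroke}(i). Join $v$ to the members of $X_{j+1}$ in order. Its friends in that block always form an interval, so the estimate \eqref{eq:term} applies. The values of $\psi$ on $X_{j-3},\dots,X_{j+5}$ are
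\[
1,\ 1,\ 1,\ 2(\tfrac14+t_j)-1,\ -\tfrac13,\ -\tfrac14,\ -1,\ -1,\ -1,
\]
and $D_{j+1}$ contributes about $-h_j/6$. The total coefficient of $h_j$ is at least $0.9-\frac13-\frac14-\frac16=0.15$. Each cargo agent changes a margin by at most $2$. Cargo, small blocks and all approximations together account for less than $0.05h_j$, so the margin is positive.

Next separate $v$ from the members of $X_{j-3}$ in reverse order. If $j\ge4$, the values on $X_{j-7},\dots,X_{j+1}$ are
\[
-1,\ -1,\ -1,\ -\tfrac14,\ -\tfrac13,\ -\tfrac12,\ 1,\ 1,\ 1,
\]
so the margin is negative. If $j=3$, the value $-\frac14$ becomes $-1$. If $j<3$, then $X_{j-3}\subseteq Z$ and the deletion rule applies. Now finish the stroke.

A step from $j+1$ down to $j$ is needed only for $j\ge J-\ell\ge10$. It uses a stroke of size zero at $j-3$, during which $v$ joins $X_{j-3}$ and leaves $X_{j+1}$. The two lists of values are reversed and have the same sums. Operation (a) consists of two monotone journeys, and (b) of one draw and one journey from position $0$. At most two riders are out of place at any time.

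\emph{Supplying the charge.} Call a stroke at $j$ \emph{full} if its size is $q_j=\beta h_{j+1}/4$. Since $h_0$ is large, $\lambda^2q_j+3\eta\le\beta h_j/2$. Before any stroke at $j\ge1$, perform full strokes at $j-1$ for as long as $Q_j<\beta h_j/2$, and apply the same rule to these strokes. The recursion ends at $j=0$, and it ensures the hypotheses of Lemma~\ref{lem:stroke}.

\emph{Counting draws.} Define $\pi_0=2$ and $\pi_{j+1}=\pi_j(\lambda^2+3\eta/q_j)$. Because the $q_j$ grow geometrically,
\begin{equation}\label{eq:price}
\pi_j\le2\lambda^{2j}\exp\Bigl(3\eta\sum_{i\ge0}q_i^{-1}\Bigr)=O(\lambda^{2j}).
\end{equation}
Let $F$ be the number of draws so far, and consider $F-\sum_{j\ge1}\pi_jQ_j$, which starts at zero. A full stroke does not increase it. A stroke of size zero at $j$ increases it by at most $3\eta\pi_j$. By \eqref{eq:price}, an operation at level $J$ therefore increases it by $O(\lambda^{2J})$. Only stages up to $J^*$ are ever charged, so
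\[
F\le\sum_{J\le J^*}O(h_J\lambda^{2J})+\sum_{j=1}^{J^*}\pi_j\beta h_j=O(h_0\lambda^{3J^*}).\qedhere
\]
\end{proof}

\subsection{Building prescribed networks}

The machine will now build its own next stage. The difficulty is that the new agents need many more friends than a moving rider can carry.

Fix a level $J$, and put $h=h_J$ and $g=\beta h/10$. A \emph{team} is a set of at most $g$ agents. We call position $J$ the \emph{bench}, and positions $J-\ell,\dots,J-4$ \emph{homes}. The bench holds at least $10g$ riders. All windows at these positions have size between $3.9h$ and $4.1h$. We will use the following fact repeatedly:
\begin{equation}\label{eq:drop}
\parbox{0.82\linewidth}{A light rider at a home can be separated from any cargo agent that has no friend in $\bigcup_{j\le J-4}X_j$.}
\end{equation}
Indeed, their common friends all lie in the rider's cargo, so the deletion rule applies.

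\begin{lemma}[Acquiring many friends]\label{lem:star}
Let $k\in\{0,\dots,6\}$. Let $V$ be a team of riders at the bench, and $S$ a set of at most $2^kh$ riders at homes. Suppose that every member of $V\cup S$ has cargo of size at most $(10-k)g$, and that the bench has at least $(k+1)g$ riders outside $V$ with empty cargo. Then $O(h)$ exchanges suffice to add all missing edges between $V$ and $S$, with all positions and all other cargo edges unchanged at the end.
\end{lemma}

\begin{proof}
We use induction on $k$. Divide $S$ into $O(1)$ teams and treat them in turn. Let $S_0$ be the union of those already joined to $V$, and let $T$ be the next one. Bring $T$ to the bench by exchanges with riders outside $V$ that have empty cargo.

If $k=0$, put $S'=\emptyset$. Otherwise choose $S'\subseteq S_0$ of size $\lfloor|S_0|/2\rfloor$, and join $T$ completely to $S'$ by induction. The hypotheses hold because the cargoes in $S'$ have grown by at most $g$, and at most $g$ riders have left the bench.

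Now let $v\in V$ and $x\in T$. Their common friends include the window and $S'$. A friend of just one of them lies in $S_0\setminus S'$, in $V\cup T$, or in one of their original cargoes. Since $|S_0\setminus S'|-|S'|\le h$,
\[
m(v,x)\ge3.9h-h-22g>0.
\]
Join $V$ completely to $T$. By \eqref{eq:drop}, delete the edges that were added between $T$ and $S'$. The members of $T$ are light again, and we reverse their exchanges. The recursion has bounded depth and branching, so it uses $O(h)$ exchanges.
\end{proof}

\begin{definition}[Held teams]
A team $V$ of agents who are not riders is \emph{held} if it is completely joined to a set $S(V)$ of riders at homes, its \emph{handle}, such that:
\begin{enumerate}[label=(\roman*)]
\item $30h\le|S(V)|\le31h$, and each member of $S(V)$ has cargo exactly $V$;
\item each member of $V$ has at most $14h$ other friends, none of which is a rider or lies in $\bigcup_{j\le J-4}X_j$.
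\end{enumerate}
\end{definition}

\begin{lemma}[Operations on held teams]\label{lem:held}
Suppose that all riders at the bench have empty cargo. Each of the following can be done with $O(h)$ transport operations, leaving the bench in that condition and all other handles intact.
\begin{enumerate}[label=(\roman*)]
\item Given $\lfloor31h\rfloor$ riders at homes with empty cargo, create a held team of any size up to $g$ with this handle and no other friends.
\item Add any prescribed edges inside a held team or between two held teams, provided the bound $14h$ is respected.
\item Delete all edges between a held team and its handle.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), join a team $V$ at the bench to the given riders by Lemma~\ref{lem:star} with $k=5$. Each $v\in V$ then has at least $30h$ friends outside its window, while the members of the window have degree at most $13h$. One at a time, the members of $V$ leave their window by the deletion rule and are replaced using Lemma~\ref{lem:transport}(b). Part (iii) follows from \eqref{eq:drop}.

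For (ii), a pair inside one held team has margin at least $30h-28h>0$. Given two held teams $V,V'$, we first join $V$ to $S(V')$, one team $T\subseteq S(V')$ at a time. Let $S_0$ be the set of riders currently joined to $V$, so that $30h\le|S_0|\le62h$. Bring $T$ to the bench and join it to $S_0$ by Lemma~\ref{lem:star} with $k=6$; the cargoes involved have size at most $2g$. For $v\in V$ and $x\in T$,
\[
m(v,x)\ge30h-14h-4.1h-3g>0.
\]
Join $V$ to $T$, delete the edges between $T$ and $S_0$ by \eqref{eq:drop}, and return $T$ to its homes.

Join $V'$ to $S(V)$ in the same way. Every pair in $V\times V'$ now has margin at least $60h-28h>0$, so the prescribed edges can be added. Finally, use \eqref{eq:drop} to separate $V$ from $S(V')$ and $V'$ from $S(V)$.
\end{proof}

\begin{theorem}[Universality at the optimal size]\label{thm:main}
There are absolute constants $c>0$ and $\Delta_0$ with the following property. Whenever $\Delta_0\le\Delta<n$, there is a network $G_0$ with $n$ agents and maximum degree at most $\Delta$ such that every graph $H$ with at most $c(n\Delta^2)^{1/3}$ vertices is isomorphic to a union of components of a network reachable from $G_0$.

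In particular, in this range the largest cluster reachable from a network with $n$ agents and maximum degree at most $\Delta$ has size $\Theta((n\Delta^2)^{1/3})$.
\end{theorem}

\begin{proof}
We maintain the following situation at level $J$. Each stage $i\in\{J+1,\dots,J+4\}$ has zero charge and is partitioned into at most $125/\beta$ held teams. Their handles have size $\lfloor31h_{i-5}\rfloor$ and occupy positions in $[i-\ell,i-9]$. The only extra edges are those between these teams and their handles. These sizes and positions are valid for handles at all levels $i-5,\dots,i-1$, because $\lambda^\ell\le1.001$.

There is always room for the handles. Five stages need fewer than $2\cdot10^4h/\beta$ riders, while each of the intervals concerned contains at least $0.99(\ell-8)\beta h>9\cdot10^4h/\beta$ riders. Let $G_0$ be such a network at level $J_0=\ell+10$, with all charges zero. Apart from the fuel line it has $O(h_0)$ agents, and its maximum degree is $O(h_0)$.

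To pass from level $J$ to level $J+1$, use Lemma~\ref{lem:held}(i) to create the agents of stage $J+5$. There are at most $12h_{J+5}$ of them, so $125/\beta$ teams suffice. Their prescribed friends in stages up to $J+5$ all lie in stages $J+1,\dots,J+5$, and hence in held teams. Their degrees in the machine, and those of these friends, are at most $13h_{J+5}\le14h$. So Lemma~\ref{lem:held}(ii) installs all edges of the new stage, at rest and with zero charge. Then detach the handles of stage $J+1$. That stage now has exactly the friendships prescribed by Definition~\ref{def:machine}, and the situation is restored at level $J+1$. There are $O(1)$ teams, so this takes $O(h_J)$ transport operations.

Given $k$, continue to the first level $J^*\ge J_0$ with $h_{J^*}\ge k$. For any $H$ on at most $k$ vertices, create that many agents in held teams instead of building another stage. Install the edges of $H$ and detach the handles of these teams. The resulting copy of $H$ has no other friends.

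By Lemma~\ref{lem:transport}, a fuel line with $f=O(h_0\lambda^{3J^*})=O(h_0+k^3/h_0^2)$ suffices for every such $H$. Thus, for an absolute constant $C$, the network $G_0$ has maximum degree at most $Ch_0$ and at most $C(h_0+k^3/h_0^2)$ agents. Take $h_0=\Delta/(2C)$, which is large enough if $\Delta_0$ is, and $k=(n\Delta^2)^{1/3}/(2C)$. The number of agents is then at most $\Delta/2+n/2\le n$, and we add isolated agents to make it $n$.

The last assertion follows by taking $H$ complete and applying Theorem~\ref{thm:upper}.
\end{proof}

\section{Additional discussion and results}

\subsection{Connection to equilibria and efficiency}

A union of components is never rejoined to the rest, since a pair across the cut has no common friend. If it is a Nash equilibrium on its own, it never changes again. The dynamics converges almost surely \citep[Section~4]{CVB}. So, by Remark~\ref{rem:game}, every Nash equilibrium of the size allowed in Theorem~\ref{thm:main} appears with positive probability as a union of components of the \emph{limit} of the dynamics started at $G_0$. We make no claim about the other components of that limit.

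Efficient networks consist of at most two clusters \citep[Section~3]{CVB}, and so contain a clique of size at least $n/2$. By Theorem~\ref{thm:upper}, they are reachable only if the initial maximum degree is $\Omega(n)$. In a sparse society, no choice of the selection distribution can produce an efficient outcome.

\subsection{Generic initial conditions}

The network of Theorem~\ref{thm:main} is highly structured, but best responses can extract it from the random networks that \citet{CVB} call generic.

\begin{corollary}\label{cor:random}
Fix $0<p<2/3$, and let each pair among $n$ agents be friends independently with probability $p$. There is $c_p>0$ such that, with probability tending to one, every graph on at most $c_pn^{1/3}$ vertices is isomorphic to a union of components of some reachable network.
\end{corollary}

\begin{proof}
Put $\kappa=\min\{p,2p-3p^2\}>0$. For $0\le i\le n$, let $m_i(u,v)$ be the margin obtained in the initial network by ignoring all edges from $u$ to the agents $1,\dots,i$. It is a sum of $n-2$ independent terms in $[-1,1]$, each of mean at most $-\kappa$. By Hoeffding's inequality and a union bound, with probability tending to one all $m_i(u,v)$ are at most $-\kappa n/2$, and every set of at most $\Delta_0$ agents has at least $p^{\Delta_0}n/2$ common friends.

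Fix $0<\varepsilon<\min\{\kappa/4,p^{\Delta_0}/2\}$. Let $G_0$ be the network of Theorem~\ref{thm:main} with $\lfloor\varepsilon n\rfloor$ agents and $\Delta=\Delta_0$. The second property lets us embed $G_0$ greedily as a subgraph, on a set $U$. Delete the surplus edges inside $U$. Then, for each $u\in U$, delete the edges from $u$ to the complement of $U$ in increasing order of their other ends.

At each deletion, the margin agrees with some $m_i(u,v)$ except in the terms indexed by $U$. It is therefore at most $-\kappa n/2+2\varepsilon n<0$, and the deletion is a move. This separates a copy of $G_0$ from all other agents, and Theorem~\ref{thm:main} applies to it.
\end{proof}

For comparison, the largest clique of such a random network initially has size $O(\log n)$ with high probability.

\section{Conclusion}

Best responses in the clustering balance game can create groups far larger than any initial circle of friends. For $\Delta_0\le\Delta<n$, the largest reachable cluster has order $(n\Delta^2)^{1/3}$, and up to a constant factor in size the dynamics can build any friendship graph as well as it can build a clique.

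Two questions remain. The first is to find the smallest $\Delta$ for which reachable clusters are unbounded; our proof gives only a very large value. The second is to find the largest cluster reachable from random signs with $p<2/3$. Corollary~\ref{cor:random} discards almost all of the initial dissonance, so its exponent $1/3$ may not be optimal.

\end{document}
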